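# False Discovery Exceedance Control by Local False Discovery Rates When the Hypotheses Are Fixed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The false discovery exceedance (FDX) can be controlled by treating the number of false rejections as a Poisson binomial variable whose parameters are local false discovery rates (*lfdr*). The usual justification draws the hypotheses from an independent prior. We ask what remains true when they are fixed. For independent statistics with a common null and arbitrary alternatives, we show that the number of false rejections of any symmetric rule is still exactly Poisson binomial given the unordered data. If the calculation uses the compound *lfdr*, a nominal level $\alpha\le0.05$ gives an FDX of at most $-\log(1-\alpha)$, and this is sharp. If it uses the ordinary two-group *lfdr*, the worst FDX over possibly randomized selection rules is $\alpha\log(1/\alpha)+O(\alpha)$ under a common alternative, and is 1 under heterogeneous alternatives. The upper bounds hold for every number of tests and need no regularity conditions.

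## 1 Introduction

### 1.1 Random and Fixed Hypotheses

A multiple testing rule controls the FDX at level $(\gamma,\alpha)$ if its false discovery proportion (FDP) exceeds $\gamma$ with probability at most $\alpha$. The criterion is meant for studies that are carried out once. In such a study each hypothesis is either true or false, and the investigator would like the guarantee to hold for that configuration.

Basu, Fu, Saretto and Sun (2021), henceforth BFSS, control the FDX in the two-group model of Efron et al. (2001), where the states of the hypotheses are independent coin flips. Their Lemma 1 shows that the number of nulls in any data-dependent set has a Poisson binomial distribution (PBD) given the data, so selection causes no bias. Its proof uses the prior twice: to make the states independent, and to make selection ignorable.

Does the Poisson binomial law survive when the prior is removed, and how much selection bias returns?

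### 1.2 The Poisson Binomial Certificate

We study all rules of the following form.

> **A prototype algorithm**
>
> Step 1. Compute an *lfdr* for each hypothesis.
>
> Step 2. Choose a set $S$ in any way that depends on the observed values but not on the labels of the hypotheses.
>
> Step 3. Reject $S$ if a PBD variable, with the *lfdr* values in $S$ as parameters, exceeds $\gamma|S|$ with probability at most $\alpha$.

A set that passes Step 3 is called *certified*. BFSS reject the longest certified initial segment of the *lfdr* ranking.

For fixed hypotheses there are two natural oracle choices in Step 1. The *ordinary lfdr* inserts the true non-null proportion and the average alternative density into the two-group formula. The *compound lfdr* is the probability that an observed value came from a null, given the unordered sample.

### 1.3 Our Contributions

- We show that the Poisson binomial law needs no prior. It holds exactly, even if every non-null has its own distribution (Lemma 1).
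- We find the exact worst-case FDX, $-\log(1-\alpha)$, of rules certified by the compound *lfdr* when $\alpha\le 0.05$ (Proposition 1). This rests on a sharp tail inequality for the PBD (Lemma 2).
- We give the unmodified BFSS oracle a finite-sample frequentist guarantee. Under a common alternative, its FDX is at most $\alpha\{\log(1/\alpha)+e-1\}$ for every configuration with at least the assumed proportion of non-nulls. The same bound holds for any other selection in Step 2 (Proposition 2).
- We show that this bound is within $0.72\alpha$ of the worst case over randomized selections, and that no bound below 1 exists under heterogeneous alternatives (Proposition 3).

### 1.4 Connection to Existing Work

Dawid (1994) and Yekutieli (2012) discuss when Bayesian inference may ignore selection. The comparison of fixed and random configurations goes back to Hannan and Robbins (1955). Weinstein (2021) and Xiang, Soloff and Fithian (2025) use a random permutation to describe the best symmetric rules, and we take this device and the compound *lfdr* from them.

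Existing comparisons of the two models are asymptotic or depend on the densities. Nie and Wu (2023) find first-order limits for false discovery rate (FDR) and FDP control, with extensions to a fixed non-null proportion. Castillo and Roquain (2020) bound the frequentist FDR of empirical Bayes rules in large sparse Gaussian models. Han and Niles-Weed (2024) bound the $\chi^2$ divergence between the two laws of the data, with constants that diverge as the densities separate. Our bounds depend on $\alpha$ alone.

The preprint arXiv:2612.34870 studies rules that control the FDR in both the posterior and the frequentist sense. Döhler and Roquain (2020) use a different PBD, built from null distribution functions, to calibrate step-down tests.

The tools behind Lemma 1 are known. The stability of permanental polynomials is due to Heilmann and Lieb (1972) and Choe et al. (2004). Its probabilistic consequences were developed by Borcea, Brändén and Liggett (2009); see Alishahi and Barzegar (2020) for the associated spectral theory. Our contribution there is the application to false discoveries. Hoeffding (1956) and Gleser (1975) compare PBD tails at thresholds separated from the mean. Lemma 2 also covers thresholds close to the mean, where the comparison can reverse.

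### 1.5 Example and Illustrations

The table collects the results. Its second row allows a randomized decision, as in the last step of the BFSS oracle.

| *lfdr* | Alternatives | Worst-case FDX | $\alpha=0.01$ | $\alpha=0.05$ |
|---|---|---|---|---|
| Compound | Arbitrary | $-\log(1-\alpha)$ | 0.01005 | 0.0513 |
| Ordinary | Common | $\alpha\{\log(1/\alpha)+c_\alpha\}$, $1\le c_\alpha\le e-1$ | 0.056–0.064 | 0.199–0.236 |
| Ordinary | Arbitrary | 1 | 1 | 1 |

Consider 5,000 tests, of which 1,000 are non-null with a common alternative. Simply conditioning the two-group guarantee on this count multiplies $\alpha$ by about 71, and the factor grows like the square root of the number of tests. By Proposition 2, running the BFSS oracle at $\alpha=0.0075$ gives frequentist level 0.05 for any number of tests.

### 1.6 Organization

Section 2 sets up the problem. Sections 3 and 4 treat the compound and the ordinary *lfdr*. Section 5 considers estimated *lfdr* values, and Section 6 lists open issues. Two longer proofs are in the supplementary material.

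## 2 Problem Formulation

### 2.1 Model and Notation

Fix $\theta\in\{0,1\}^m$, with $\theta_i=0$ for the $m_0$ nulls and $\theta_i=1$ for the $m_1$ non-nulls. The statistics $Z_1,\dots,Z_m$ are independent. The nulls have density $f_0$, and the non-nulls have densities $g_1,\dots,g_{m_1}$, with average $f_1$. The alternative is *common* if every $g_j$ equals $f_1$. This includes fixed states with i.i.d. effect sizes.

A rule is a rejection set $S=S(Z,\xi)\subseteq[m]$, where $\xi$ is independent randomization. It is *symmetric* if permuting the entries of $Z$ permutes $S$ in the same way, in distribution over $\xi$. Write $V(S)=\sum_{i\in S}(1-\theta_i)$. For $\gamma\in(0,1)$,

$$\mathrm{FDX}=\mathbb P_\theta\{V(S)>\gamma|S|\}.$$

Let $\mathbb Q$ be the model in which the $m$ hypotheses are first put in uniformly random order. A symmetric rule has the same FDX under $\mathbb Q$ as under $\mathbb P_\theta$, so this adds no assumption. Conditioning on $Z$ under $\mathbb Q$ amounts to conditioning on the unordered sample under $\mathbb P_\theta$. We have

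$$\mathbb Q(\text{the null set is }B\mid Z=z)\ \propto\ \prod_{i\in B}f_0(z_i)\sum_\sigma\prod_{j=1}^{m_1}g_j(z_{\sigma(j)}),\tag{1}$$

where $\sigma$ ranges over the bijections from $[m_1]$ to $[m]\setminus B$. The compound *lfdr*, and the ordinary *lfdr* with parameter $\pi\in(0,1)$, are

$$C_i=\mathbb Q(\theta_i=0\mid Z),\qquad T_i=\frac{(1-\pi)f_0(Z_i)}{(1-\pi)f_0(Z_i)+\pi f_1(Z_i)}.$$

### 2.2 Certified Rules and the PBD

Let $\mathrm{PBD}(p)$ denote a sum of independent Bernoulli variables with parameters $p_i$. In probabilities involving it, $p$ is held fixed. For $\alpha\in(0,1)$, a rule is *certified by* $p=p(Z)$ if almost surely

$$\mathbb P\{\mathrm{PBD}(p_i:i\in S)>\gamma|S|\}\le\alpha.\tag{2}$$

It is *certified on average* if (2) holds after averaging the left side over $\xi$, given $Z$. The randomized BFSS oracle is certified on average by $T$.

A vector $\lambda$ *majorizes* $p$ if their sums agree and, for each $j$, the $j$ largest entries of $\lambda$ sum to at least the $j$ largest entries of $p$. We use four classical facts about $X=\mathrm{PBD}(p)$.

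- **(F1)** Its mass function and its tail function $j\mapsto\mathbb P(X\ge j)$ are log-concave, without internal zeros.
- **(F2)** Every mode is within 1 of $\mathbb EX$ (Darroch, 1964).
- **(F3)** $\mathbb P(X\ge j)\ge1/2$ for every integer $j\le\mathbb EX$ (Jogdeo and Samuels, 1968).
- **(F4)** If $\varphi$ is a coordinatewise nondecreasing function of the Bernoulli summands, then $\mathbb E(\varphi\mid X=j)$ is nondecreasing in $j$ on the support of $X$ (Efron, 1965).

## 3 Oracle Procedure for Fixed Hypotheses

### 3.1 Oracle Procedure

The oracle knows the list of densities but not their assignment to the hypotheses. It runs the BFSS rule with $C$ in place of $T$ and without the final randomization.

**Procedure 1.**

1. Sort the compound *lfdr* values as $C_{(1)}\le\dots\le C_{(m)}$, breaking ties at random.
2. Reject the first $K$ hypotheses, where $K$ is the largest $k\ge0$ with $\mathbb P\{\mathrm{PBD}(C_{(1)},\dots,C_{(k)})>\gamma k\}\le\alpha$.

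### 3.2 The PBD and its Connection to the Compound *lfdr*

Under (1) the states are dependent, since their sum is fixed. Every partial sum is nevertheless distributed as a sum of independent indicators.

**Lemma 1 (Poisson Binomial Law without a Prior).** *For almost every $z$ and every $S\subseteq[m]$, the law of $V(S)$ under $\mathbb Q(\cdot\mid Z=z)$ is that of $\mathrm{PBD}(\lambda)$, for some $\lambda\in[0,1]^{|S|}$ that majorizes $(C_i)_{i\in S}$.*

*Proof.* Call a polynomial *stable* if it does not vanish when all variables lie in the open upper half-plane $\mathbb H$. For stable $F$ and such arguments,

$$\operatorname{Im}(\partial_iF/F)\le0,\tag{3}$$

because $\partial_iF/F$ is a sum of terms $1/(x_i-r)$ with $\operatorname{Im}r\le0$. Let $D$ be a nonnegative combination of partial derivatives. By (3) and the open mapping theorem, $DF/F$ either has no zero or vanishes identically. Thus $DF$ is stable or zero. By Hurwitz's theorem, giving a variable a real value also leaves a stable polynomial stable or zero.

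Apply the operators $\sum_i g_j(z_i)\partial_i$, for $j\in[m_1]$, to the stable polynomial $y_1\cdots y_m$. Then substitute $y_i=f_0(z_i)x_i$. By (1), the result is a positive multiple of $\mathbb E\prod_i x_i^{1-\theta_i}$, where expectations are under $\mathbb Q(\cdot\mid z)$. Setting variables equal to 1 shows that $\mathbb E\prod_{i\in A}x_i^{1-\theta_i}$ is stable for every $A\subseteq[m]$.

The map $x\mapsto1-1/x$ preserves $\mathbb H$. Substituting it and multiplying by $\prod_{i\in A}x_i$ shows that

$$h_A(x)=\mathbb E\prod_{i\in A}\{x_i-(1-\theta_i)\}$$

is stable. Hence the real monic polynomial

$$\chi_A(s)=h_A(s,\dots,s)=\mathbb E\{(s-1)^{V(A)}s^{|A|-V(A)}\}$$

has only real roots. They lie in $[0,1]$, since outside that interval all terms have the same sign. If $\lambda$ lists these roots and $X=\mathrm{PBD}(\lambda)$, then $\mathbb E\{(s-1)^Xs^{|A|-X}\}=\prod_j(s-\lambda_j)=\chi_A(s)$. The polynomials $(s-1)^vs^{|A|-v}$ are linearly independent, so $V(A)$ and $X$ have the same law.

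For the majorization, note that $\partial_ih_A=h_{A\setminus i}$. By (3), the real rational function $\chi_{A\setminus i}/\chi_A$ has nonpositive imaginary part on $\mathbb H$. It is therefore a convex combination of the functions $1/(s-\lambda_j)$, and the roots of $\chi_{A\setminus i}$ interlace those of $\chi_A$. So deleting an index never increases the $j$th largest root.

For $A\subseteq S$, the roots of $\chi_A$ sum to $\mathbb EV(A)=\sum_{i\in A}C_i$. This is thus at most the sum of the $|A|$ largest roots of $\chi_S$, with equality when $A=S$. ∎

**Remark 1.** The common null cannot be dropped. Let two nulls be uniform on $\{1,2\}$ and $\{3,4\}$, and two non-nulls be uniform on $\{2,3\}$ and $\{4,1\}$. If all four values are observed, the number of nulls among the values 1 and 3 is 0 or 2 with equal probability. This is not a PBD.

### 3.3 Properties of the Oracle Procedure

The certificate uses the parameters $C_i$, while the true law has parameters $\lambda$. The next lemma bounds the resulting error. It is proved in Supplement A.

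**Lemma 2 (Tail Comparison).** *Let $\lambda$ majorize $p$, let $k\ge0$ be an integer, and suppose $\mathbb P\{\mathrm{PBD}(p)>k\}\le\alpha<1/2$. Then*

$$\mathbb P\{\mathrm{PBD}(\lambda)>k\}\le\alpha\,\frac{1+2\alpha}{1-2\alpha}.$$

*If $\alpha\le0.05$, the right side can be replaced by $-\log(1-\alpha)$.*

**Proposition 1 (Exact Worst-Case FDX).** *Let $\alpha\le0.05$. For arbitrary alternatives, every symmetric rule certified by $C$ satisfies*

$$\mathrm{FDX}\le-\log(1-\alpha).$$

*The supremum of the FDX of Procedure 1, over $\gamma$ and all models, equals this bound. For any $\alpha$, a symmetric rule certified on average by $C$ has $\mathrm{FDX}\le4\alpha$.*

*Proof.* Condition on $(Z,\xi)$ under $\mathbb Q$, and apply Lemmas 1 and 2 with $k=\lfloor\gamma|S|\rfloor$. This gives the first claim.

If the left side of (2) equals $t$, the conditional exceedance probability is at most $4t$. This follows from Lemma 2 when $t\le1/4$ and is trivial otherwise. Averaging gives the last claim.

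For sharpness, take one null uniform on $[0,1]$, take $m-1$ non-nulls uniform on $[0,2]$, and let $\gamma<1/m$. The $n$ observations in $[0,1]$ have $C_i=1/n$, and the others have $C_i=0$. For $n\ge2$, Procedure 1 rejects $K_n=\lfloor\log(1-\alpha)/\log(1-1/n)\rfloor$ of these $n$ observations. Its FDP exceeds $\gamma$ with conditional probability $K_n/n$. As $m\to\infty$, we have $n\to\infty$ in probability and $K_n/n\to-\log(1-\alpha)$. ∎

In particular, for $\alpha\le0.05$, running Procedure 1 at the nominal level $1-e^{-\alpha}$ controls the FDX at $(\gamma,\alpha)$.

**Remark 2.** The ranking is nearly optimal. Suppose a set $S$ of size $k\ge1$ has conditional exceedance probability below $1/2$. Lemma 1 and (F3) give $\sum_{i\in S}C_i<\gamma k+1$. The top $k$ hypotheses have no larger sum, and hence at least as many expected true positives. By Hoeffding's inequality they are certified at tolerance $\gamma+1/k+\sqrt{\log(1/\alpha)/(2k)}$.

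## 4 The Two-Group Procedure under Fixed Hypotheses

### 4.1 The Posterior Number of Nulls

Assume a common alternative. Let $\mathbb P_\pi$ be the two-group model, in which the $\theta_i$ are i.i.d. Bernoulli$(\pi)$, and let $N$ be its number of nulls. Then $\mathbb Q=\mathbb P_\pi(\cdot\mid N=m_0)$. Define

$$u_n(Z)=\mathbb P_\pi(N\ge n\mid Z)=\mathbb P\{\mathrm{PBD}(T_1,\dots,T_m)\ge n\}.$$

The quantity $u_{m_0}(Z)$ is small when the two-group posterior underestimates the true number of nulls. The next lemma limits how often this happens.

**Lemma 3 (Convex Comparison).** *Suppose the alternative is common and $m_1\ge\pi m$. For every nonnegative, nondecreasing, convex function $\Phi$ on $[0,\infty)$,*

$$\mathbb E_\theta\,\Phi\{-\log u_{m_0}(Z)\}\le\int_0^\infty\Phi(x)e^{-x}\,dx.$$

*Proof.* We may assume the integral is finite. When exactly $n$ hypotheses are null, $u_n(Z)>0$ almost surely. Let $\psi(n)$ be the expectation of $\Phi\{-\log u_n(Z)\}$ in that case.

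Under $\mathbb P_\pi$ and given $Z$, the variable $u_N(Z)$ is a valid $p$-value. So $\mathbb E_\pi\psi(N)$ is at most the integral, and every $\psi(n)$ is finite. We show that $\psi$ is nondecreasing and convex. Since $m_0\le\mathbb E_\pi N$, Jensen's inequality then gives $\psi(m_0)\le\mathbb E_\pi\psi(N)$.

Given the data, draw independent $I_i\sim\mathrm{Bernoulli}(T_i)$ and put $D_i=I_i-(1-\theta_i)$. For a configuration with $n$ nulls,

$$u_n(Z)=\mathbb P\Big(\sum_iD_i\ge0\ \Big|\ Z\Big).$$

Whatever the data, $D_i\ge0$ for a non-null and $D_i\le0$ for a null. Replacing a non-null observation by a null one therefore cannot increase this probability. Hence $\psi$ is nondecreasing.

For convexity, generate $Z_3,\dots,Z_m$ with $n$ nulls among them. For $i=1,2$, generate both a non-null and a null observation, with corresponding independent terms $D_i^+\ge0\ge D_i^-$. Condition on all the observations. The function $G(s)=\mathbb P(\sum_{i\ge3}D_i\ge-s)$ is log-concave by (F1), so

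$$G(D_1^++D_2^+)\,G(D_1^-+D_2^-)\le G(D_1^++D_2^-)\,G(D_1^-+D_2^+).$$

Indeed, the arguments on the right lie between those on the left and have the same sum.

On each side the two factors are independent. Taking expectations, the four numbers $x_{\pm\pm}=-\log\mathbb E\,G(D_1^\pm+D_2^\pm)$ satisfy

$$x_{++}+x_{--}\ge x_{+-}+x_{-+},\qquad x_{++}\le\min(x_{+-},x_{-+}).$$

As $\Phi$ is nondecreasing and convex, $\Phi(x_{++})+\Phi(x_{--})\ge\Phi(x_{+-})+\Phi(x_{-+})$. Averaging over the observations gives $\psi(n)+\psi(n+2)\ge2\psi(n+1)$. ∎

### 4.2 The Size of the Selection Bias

**Proposition 2 (Frequentist Control of FDX).** *Suppose the alternative is common and $m_1\ge\pi m$. Every symmetric rule certified on average by $T$, including the BFSS oracle with random tie-breaking, satisfies*

$$\mathrm{FDX}\le\alpha\{\log(1/\alpha)+e-1\}.$$

*Proof.* Put $L=\log(1/\alpha)$. If $L\le1$ the bound is at least 1, so assume $L>1$. Let $E$ be the event $V(S)>\gamma|S|$.

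Under $\mathbb P_\pi$ and given $Z$, the null indicators are independent. The probability of $E$ over $\xi$ is a nondecreasing function of these indicators. By certification and (F4),

$$\alpha\ge\mathbb P_\pi(E,\ N\ge m_0\mid Z)\ge\mathbb Q(E\mid Z)\,u_{m_0}(Z).$$

Hence $\mathbb Q(E\mid Z)\le\min(1,\alpha e^x)$ at $x=-\log u_{m_0}(Z)$. This function of $x$ lies below the nondecreasing convex function

$$\Phi(x)=\begin{cases}\alpha e^x,&x\le L-1,\\ e^{-1}+(1-e^{-1})(x-L+1),&x>L-1.\end{cases}$$

Lemma 3 gives $\mathrm{FDX}\le\int_0^\infty\Phi(x)e^{-x}dx=\alpha(L-1)+e\alpha$. ∎

The next result, proved in Supplement B, shows that the leading term is exact and that the common alternative is needed.

**Proposition 3 (Sharpness).** *Fix $\gamma\in(0,1)$ and use the correct proportion $\pi=m_1/m$. Take the supremum of the FDX over models and symmetric rules.*

1. *For common alternatives and rules certified on average by $T$, it is at least $\alpha\{\log(1/\alpha)+1\}$.*
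2. *For common alternatives and nonrandomized rules certified by $T$, it is at least $\{1-o(1)\}\,\alpha\log(1/\alpha)/\log\log(1/\alpha)$ as $\alpha\to0$.*
3. *For arbitrary alternatives and nonrandomized rules certified by $T$, it equals 1.*

## 5 Implementation and Related Issues

Under a common alternative, the compound *lfdr* needs only PBD calculations:

$$C_i=T_i\,\frac{\mathbb P\{\mathrm{PBD}(T_j:j\ne i)=m_0-1\}}{\mathbb P\{\mathrm{PBD}(T_1,\dots,T_m)=m_0\}}.$$

In general it is a ratio of permanents involving unknown densities.

Because Propositions 1 and 2 allow any symmetric selection, they extend to estimates that permute with the data. Suppose the estimates are at least the oracle values in every coordinate, except on an event of probability $\delta$. A rule certified by the estimates, modified to reject nothing on that event, is certified by the oracle values. So the bounds increase by at most $\delta$.

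Lemma 1 supplies such an estimate of $C$. Suppose the $Z_i$ are $p$-values, $f_0$ is uniform on $[0,1]$, and each $g_j$ is nonincreasing. For $\eta\in(0,1)$, assign to the $i$th smallest $p$-value

$$\widehat C_{(i)}=\min\Big\{1,\ \min_{l\ge i}\frac{b_{il}+1}{l-i+1}\Big\},\qquad b_{il}=m\{Z_{(l)}-Z_{(i)}\}+\sqrt{2m\log(2/\eta)}.$$

**Proposition 4 (Data-Driven Control).** *In this setting, for $\alpha\le0.05$ and every $\theta$, any symmetric rule certified by $\widehat C$ has $\mathrm{FDX}\le-\log(1-\alpha)+2\eta$.*

*Proof.* Suppose $z_i<z_l$. Take a term of (1) in which $i$ is null and $l$ is not. Exchanging their roles does not decrease the term, so $C_i\le C_l$.

If $C_{(i)}>\widehat C_{(i)}$ for some $i$, it follows that $C_{(i)}+\dots+C_{(l)}>b_{il}+1$ for some $l\ge i$. By Lemma 1 and (F3), the interval $[Z_{(i)},Z_{(l)}]$ then contains more than $b_{il}$ nulls with conditional probability at least $1/2$.

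The empirical distribution function of $m_0$ uniforms deviates by more than $x$ with probability at most $2e^{-2m_0x^2}$ (Massart, 1990). So an interval with that many nulls exists with probability at most $\eta$. We may therefore take $\delta=2\eta$. ∎

We make no claim that this estimate improves on existing $p$-value procedures in power.

## 6 Discussion

The Poisson binomial law of false discoveries follows from independent data and a common null. Freedom from selection bias depends on the parameters inserted into it. The compound *lfdr* changes the level only at order $\alpha^2$, whereas the ordinary *lfdr* can cost a logarithmic factor or all control.

Three questions remain open here. First, the examples in Proposition 3 use selections other than the longest certified initial segment, so the BFSS rule itself may obey a smaller bound. Second, for nonrandomized rules our upper and lower bounds differ by a factor of $\log\log(1/\alpha)$. Third, we have not found the largest $\alpha$ for which the sharp form of Lemma 2 holds.

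# Supplementary Material

## A Proof of Lemma 2

Say that $X$ *rises up to* $k$ if $\mathbb P(X=j-1)\le\mathbb P(X=j)$ for all $j\le k$. We first describe a PBD that rises up to $k$ but rarely exceeds it.

**Lemma 4.** *Let $X=\mathrm{PBD}(q)$ rise up to $k$, where $q_1\ge q_2\ge\cdots$. Put $P_d=\mathbb P(X=k+d)$, and suppose $t=\mathbb P(X>k)<1/2$.*

*(a) $P_0\ge1/4-t/2$ and $\mathbb E(X-k)_+\le t+t^2/P_0$.*

*(b) If $t\le0.05$, then $\beta:=\sum_{i\le k}(1-q_i)/q_i\le5/3$.*

*Proof.* (a) Some mode is at least $k$, so $\mathbb EX\ge k-1$ by (F2). By (F3), $1/2\le P_{-1}+P_0+t\le2P_0+t$. By (F1), the ratio $\mathbb P(X\ge j+1)/\mathbb P(X\ge j)$ is at most $t/(P_0+t)$ for $j\ge k$. Summing the geometric series gives the second claim.

(b) Since $\mathbb P(X\le k-2)\ge1-2P_0-t$,

$$0\le\mathbb E(X-k+1)\le-(1-2P_0-t)+P_0+t+\mathbb E(X-k)_+.$$

Thus $3P_0\ge1-3t-t^2/P_0$. Part (a) gives $P_0\ge0.225$, and this inequality improves it to $P_0\ge1/4$.

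Let $\omega(A)$ be the probability that the set of successes is $A$. The product $\omega(A)\omega(A')$ depends only on $A\cap A'$ and $A\cup A'$. Fix these two sets, with sizes $k-s$ and $k+s$ for some $s\ge1$. There are $\binom{2s}{s}$ pairs $(A,A')$ of sizes $(k,k)$, and $\binom{2s}{s+1}\ge\frac12\binom{2s}{s}$ pairs of sizes $(k+1,k-1)$. Also, $[k]$ maximizes $\omega$ among sets of size $k$. Therefore

$$P_0^2\le\sum_{|A|=k}\omega(A)^2+2P_1P_{-1}\le\omega([k])P_0+2tP_0.$$

So $\omega([k])\ge P_0-2t\ge\frac35P_0>0$. Finally,

$$\beta\,\omega([k])=\sum_{i\le k}\omega([k]\setminus i)\le P_{-1}\le P_0.\qquad∎$$

*Proof of Lemma 2.* Write $Y=\mathrm{PBD}(\lambda)$, and sort $p$ and $\lambda$ in decreasing order.

**Step 1: a path from $p$ to $\lambda$.** Start at $q=p$, and put $d_j=\sum_{r\le j}(\lambda_r-q_r)\ge0$. While $q\ne\lambda$, let $i$ be the first index with $d_i>0$, and let $l$ be the first later index with $d_l=0$. Transfer the amount $\min_{i\le j<l}d_j$ from $q_l$ to $q_i$.

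Afterwards $q_i\le\lambda_i\le q_{i-1}$ and $q_l\ge\lambda_l\ge q_{l+1}$, whenever these entries exist. So $q$ stays sorted and in $[0,1]$. All $d_j$ stay nonnegative and at least one more vanishes, so the path reaches $\lambda$.

Let $X=\mathrm{PBD}(q)$, and let $X'$ omit summands $i$ and $l$. With $\Delta$ the forward difference, any function $\varphi$ satisfies

$$\mathbb E\varphi(X)=\mathbb E\varphi(X')+(q_i+q_l)\,\mathbb E\Delta\varphi(X')+q_iq_l\,\mathbb E\Delta^2\varphi(X').$$

A transfer preserves $q_i+q_l$ and lowers $q_iq_l$. Hence it never increases the expectation of a convex function. It increases $\mathbb P(X>k)$ only if $\mathbb P(X'=k)>\mathbb P(X'=k-1)$.

If no transfer increases $\mathbb P(X>k)$, we are done. Otherwise, let $q,i,X,X'$ refer to the moment just before the first one that does. Then $t=\mathbb P(X>k)\le\alpha$. By (F1), $X'$ rises up to $k$, and so does $X$, which adds an independent nonnegative integer to it. Lemma 4(a) gives

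$$\mathbb P(Y>k)\le\mathbb E(Y-k)_+\le\mathbb E(X-k)_+\le t+\frac{4t^2}{1-2t}.$$

This proves the first bound. From now on, $\alpha\le0.05$.

**Step 2: the top $k$ parameters are already final.** Suppose $i\le k$. By Lemma 4 applied to $X'$, we have $\mathbb P(X'=k)\ge0.225$, and the $k$th largest parameter of $X'$ is at least $3/8$. Only $i-1<k$ parameters precede $q_i$, so $q_i\ge3/8$. Then $t\ge q_i\,\mathbb P(X'=k)>0.05$, a contradiction.

Thus $i>k$, and $q$ and $\lambda$ agree in their first $k$ entries. Write

$$X=k-W+R,\qquad Y=k-W+\widetilde R.$$

Here $W$ counts failures among the first $k$ summands, while $R$ and $\widetilde R$ count the remaining successes. Both have the same mean $a$, and $\mathbb E\varphi(\widetilde R)\le\mathbb E\varphi(R)$ for convex $\varphi$, by the remaining transfers.

Let $w_j=\mathbb P(W=j)$. Then $w_j/w_0$ is the $j$th elementary symmetric function of the odds $(1-q_r)/q_r$, $r\le k$. These odds sum to $\beta\le5/3$ by Lemma 4(b). So $(j+1)w_{j+1}\le\beta w_j$, and

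$$w_0\ge e^{-5/3},\qquad w_1\le\tfrac53w_0,\qquad w_1\ge w_2\ge\cdots.\tag{4}$$

**Step 3: the remaining transfers.** Put $H=-\log(1-t)<1/16$. It suffices to show $\mathbb P(Y>k)\le H$. By (F1), $\mathbb P(W\ge r)\le(1-w_0)^r$. Therefore

$$e^{-H}=\mathbb P(W\ge R)\le\mathbb E(1-w_0)^R=\prod_{j>k}(1-w_0q_j)\le e^{-aw_0},$$

so $aw_0\le H$. Let $F(r)=\mathbb P(W<r)$. Then $\mathbb EF(R)=t$ and $\mathbb EF(\widetilde R)=\mathbb P(Y>k)$.

If $w_1\le w_0$, then (4) gives $F(r)\le w_0r$. Hence $\mathbb P(Y>k)\le aw_0\le H$.

If $w_1>w_0$, the function $\varphi(r)=w_0r+(w_1-w_0)(r-1)_+$ is convex. By (4), for integers $r\ge0$,

$$F(r)\le\varphi(r)\le F(r)+w_1(r-2)_+\le F(r)+w_1\binom r3.$$

Since $\mathbb E\binom R3\le a^3/6$ and $w_1/w_0^3\le\frac53e^{10/3}<47$,

$$\mathbb P(Y>k)\le\mathbb E\varphi(\widetilde R)\le\mathbb E\varphi(R)\le t+\tfrac{47}{6}H^3.$$

Finally, $t=1-e^{-H}\le H-H^2/2+H^3/6$. So $\mathbb P(Y>k)\le H-H^2/2+8H^3\le H$. ∎

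## B Proof of Proposition 3

**The model.** Fix $a>0$ and an integer $r\ge1$, and let $n\to\infty$. Take $m_0=n^2$ nulls, uniform on $[0,1]$. Place $r$ adjacent bins of length $a/n^2$ at the left end of $[0,1]$. For each bin, take $n$ non-nulls uniform on that bin. The alternative is common when $r=1$.

The ordinary *lfdr* is $a/(a+n)$ inside the bins and 1 outside. The number $J_b$ of nulls in bin $b$ is observable, being the bin count minus $n$. The variables $J_1,\dots,J_r$ converge to independent Poisson$(a)$ variables.

Given $k$ observations from one bin and an integer $0\le v\le\gamma k$, form a set $S(k,v)$ by adding the

$$s=\Big\lfloor\frac{\gamma k-v}{1-\gamma}\Big\rfloor+1$$

largest observations outside the bins, all of which are null. Since $\gamma k-(1-\gamma)s\in[v-1+\gamma,\,v)$, the FDP of this set exceeds $\gamma$ exactly when at least $v$ of the $k$ observations are null. The left side of (2) equals

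$$\mathbb P\{\mathrm{Bin}(k,a/(a+n))\ge v\}\le\frac{(ka/n)^v}{v!}.\tag{5}$$

Each rule below rejects nothing if its prescribed set cannot be formed. The probability of this tends to zero.

**Part 1.** Take $r=1$ and write $J=J_1$. Let $U$ be the probability in (5) for $k=n+J$ and $v=J$. Reject $S(n+J,J)$ with probability $\min(1,\alpha/U)$, and otherwise reject nothing. This rule is certified on average, and its FDP exceeds $\gamma$ whenever it rejects.

As $n\to\infty$, $U$ converges in law to the Poisson$(a)$ upper tail function evaluated at a Poisson$(a)$ variable. As $a\to\infty$, this law tends to the uniform. The FDX therefore approaches

$$\int_0^1\min(1,\alpha/u)\,du=\alpha\{1+\log(1/\alpha)\}.$$

**Part 2.** Take $r=1$, and let $\mathcal V=\{v\ge1:\alpha\,v!\le a^v\}$, a finite set. If $J=v\in\mathcal V$, reject $S(k,v)$ built from the $k=\lfloor n(\alpha\,v!)^{1/v}/a\rfloor$ smallest observations. Otherwise reject nothing. By (5), this rule is certified.

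Given $J=v$, the ranks of the nulls within the bin form a uniformly random subset. All of them are among the first $k$ with probability tending to $\alpha\,v!/a^v$. Hence

$$\mathrm{FDX}\to\sum_{v\in\mathcal V}e^{-a}\frac{a^v}{v!}\cdot\frac{\alpha\,v!}{a^v}=\alpha e^{-a}|\mathcal V|.$$

For fixed $a\le1$, Stirling's formula gives $|\mathcal V|\sim\log(1/\alpha)/\log\log(1/\alpha)$ as $\alpha\to0$. Since $a$ can be arbitrarily small, the claim follows.

**Part 3.** Take $a=1$, and fix $v$ with $1/v!<\alpha$. Reject $S(n+v,v)$ built from the first bin with $J_b=v$, if there is one. By (5), this rule is certified for large $n$. Its FDP exceeds $\gamma$ whenever it rejects, so its FDX tends to $1-(1-e^{-1}/v!)^r$. This approaches 1 as $r\to\infty$. ∎
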